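# Nearly Tight Bounds on One-Way Voting for Uniform Exploration in Multi-Player Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Dakdouk et al. (2020) propose that IoT devices select $m$ nearly best channels out of $K$ by voting. Each device samples uniformly and solves the problem with a large failure probability $\beta$, and $\log\delta/\log\beta$ votes are meant to reduce this probability to $\delta$. We determine how many votes are needed when sampling is uniform and the gateway decides from the votes alone, without feedback.

Suppose that each voter plays every arm $\mathrm{polylog}(K)/\epsilon^2$ times, that a vote names at most $m\le K/2$ arms, and that $L=\ln(1/\delta)\ge\mathrm{polylog}(K)$, with both polylogarithms large enough. Up to factors polylogarithmic in $K$, the number of votes is $KL/m$ with private randomness, and $L+L\min(K,L)/m$ with a shared random seed. The lower bounds hold for every encoding of the votes, every decision rule and every traffic load. The upper bounds assume enough players and a known load of at most $K$. The lower bounds come from a Besicovitch-type volume argument applied to the Fisher information of the votes.

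**Keywords:** multi-player bandits, confidence amplification, communication lower bounds, collisions

## 1. Introduction

### 1.1. Background and Motivation

In the model of Dakdouk et al. (2020), many intermittently active devices share $K$ channels and want to keep $m$ good ones. A device cannot tell a collision from a poor channel. All devices therefore sample uniformly, so that collisions scale every mean by the same factor. Each device reaches a decision of low confidence and votes, and a gateway removes a channel after $\lfloor\log\delta/\log\beta\rfloor$ votes against it. The reasoning is that $\alpha$ independent voters are all wrong with probability at most $\beta^\alpha$.

This reasoning breaks down when many answers are correct. Correct voters may then name different arms, so their votes do not confirm one another. Section 5 gives an instance on which the rule misses its target by a superpolynomial factor.

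Our main question is whether a better subroutine, encoding or decision rule can restore the rate $\beta^\alpha$. We answer it for uniform sampling and one-way communication. Let $L=\ln(1/\delta)$ and $m\le K/2$. Give each voter a sufficiently large budget of $\mathrm{polylog}(K)/\epsilon^2$ plays per arm, and let $L$ exceed a suitable power of $\ln K$. Up to factors polylogarithmic in $K$, we obtain:

| Votes naming at most $m$ arms | Number of votes |
|---|---|
| Suggested by the rate $\beta^\alpha$ | $L$ |
| Necessary and sufficient with private randomness | $KL/m$ |
| Necessary and sufficient with a shared seed | $L+L\min(K,L)/m$ |

Sufficiency assumes enough players and a known load of at most $K$.

The loss appears even when $\delta$ is polynomially small. For $m=1$, a single voter with $\Theta(\ln K/\epsilon^2)$ plays per arm fails with probability $K^{-\Omega(1)}$. Without a seed, improving this to $K^{-a}$ for a large constant $a$ takes $K^{1-\Theta(1/a)}$ such voters.

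### 1.2. Related Work

The Explore-$m$ problem and the *Direct* algorithm are due to Kalyanakrishnan and Stone (2010). The voting rule above comes from Féraud et al. (2019). Hillel et al. (2013) use one round of voting among players who choose their arms freely. Balagopalan et al. (2026) use voting to amplify the confidence of exact best-arm identification. For interactive top-$m$ identification, Karpov and Zhang (2023) show that a speedup $\sigma$ needs $\Omega(\sigma+m)$ bits, a bound that does not grow with the number of arms.

The closest lower bounds that do grow with the dimension are those of Shamir (2014) and Braverman et al. (2016) for finding biased coordinates. They require that one machine have too little data to solve the problem. Here one voter can solve it, and with a single planted coordinate a plurality vote amplifies her confidence exponentially. New hard instances are therefore needed, and ours depend on the protocol. Acharya et al. (2020) separate shared from private randomness for distribution testing. To our knowledge, no lower bound growing polynomially in $K$ was known for approximate selection by voters who can each solve the problem alone.

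Agreement between independent runs is the subject of replicable learning (Impagliazzo et al., 2022). There, topological arguments bound list sizes and sample sizes (Dixon et al., 2023; Chase et al., 2023; Chen et al., 2026). They suggest that votes can be forced to scatter. Scattering alone does not prove our bounds, because a vote could encode a hash or a sketch of the voter's whole data set.

Several of our tools are borrowed. The Fisher information bound follows Barnes et al. (2020). Lemma 2 adapts the proof of the volume inequality of Besicovitch (1952); see also Gromov (1983). Lemma 1 uses the duality between entropy and Hölder-type inequalities (Carlen and Cordero-Erausquin, 2009). Exponential shifts for breaking near-ties appear in Miller et al. (2013). The main new step is to turn a volume inequality into a lower bound on the failure probability.

Section 2 defines the problem and Section 3 gives a voting algorithm. Section 4 states the bounds, Section 5 gives the example, and Section 6 concludes. The proofs of the bounds are in Appendix A.

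## 2. The One-Way Voting Problem in Multi-Player Bandits

There are $N$ players and $K\ge3$ arms. In each slot, player $n$ is active with probability $p_n>0$, independently of everything else. The *load* is $\sum_n p_n$. Arm $k$ yields independent Bernoulli rewards of unknown mean $\theta_k$. An active player observes the reward of her arm if she is alone on it, and $0$ otherwise. She does not observe collisions.

**Assumption 1 (Uniform Exploration)** *Until all votes are cast, every active player chooses her arm uniformly and independently.*

The outcomes of player $n$ on arm $k$ are then i.i.d. with mean $\rho_n\theta_k$, where $\rho_n=\prod_{n'\ne n}(1-p_{n'}/K)$. Collisions make the outcomes of different players dependent.

**Assumption 2 (Bounded Voters)** *A fixed set of $\alpha$ players vote. A vote takes at most $2^b$ values, with $b\ge1$. It is an arbitrary function, which may differ between voters, of the voter's activation times, arm choices, private coins, and outcomes in her first $\tau$ plays of each arm.*

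**Assumption 3 (One-Way Communication)** *The gateway outputs $m$ arms as an arbitrary, possibly randomized, function of the votes and their senders. It sends nothing before that.*

**Definition 1** *A protocol is* seeded *if the votes and the output may also depend on a common random variable, independent of the exploration. Otherwise it is* seedless.

**Definition 2** *Let $\theta_{(m)}$ be the $m$-th largest mean. Arm $k$ is* good *if $\theta_k\ge\theta_{(m)}-\epsilon$. A protocol is* $\delta$-correct *if, for every $\theta\in[0,1]^K$, all its output arms are good with probability at least $1-\delta$.*

Throughout, $1\le m<K$, $0<\epsilon\le1/4$, and
$$L=\ln(1/\delta),\qquad s=\tau\epsilon^2\ge\ln K.$$
The condition on $s$ does not restrict the lower bounds, since a voter may ignore samples. The letters $c$ and $C$ denote small and large positive absolute constants.

At load at most $K$, Direct has $s=\Theta(\ln(K/\beta))$. Its vote has only $\binom Km$ possible values, even when written as a $K$-bit string.

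## 3. Pool Voting

In our algorithm, a voter forms a pool of nearly best arms and approves a random part of it. The gateway accepts only arms with at least $q$ approvals, where $q$ exceeds the likely number of inaccurate voters.

---

**Algorithm 1** Pool Voting

**Inputs:** accuracy $\eta$, quorum $q$, common shifts $U_1,\dots,U_K\ge0$, two groups of $\alpha_1$ and $\alpha_2$ voters, and a partition of the arms into $\kappa=\lceil K/m\rceil$ cells of size at most $m$.

1. Voter $i$ divides her average outcome over $\tau$ plays of arm $k$ by $\rho_i$, obtaining $\hat\theta_k$. She sets $z_k=\hat\theta_k+U_k$.
2. A voter of the first group approves a uniformly random $m$-subset of her *pool* $\{k:z_k\ge z_{(m)}-2\eta\}$.
3. A voter of the second group picks a uniformly random cell and approves its arms with $z_k\ge z_{(m)}-6\eta$.
4. The gateway outputs $m$ arms having at least $q$ approvals each. If there are not enough, it outputs any $m$ arms.

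---

With a seed, random shifts make the pools small. Without a seed, the shifts are zero. The second group then exploits the birthday effect: when many arms are good, some of them reach the quorum early.

## 4. Analysis of the Number of Votes

Theorems 1 and 2 hold under Assumptions 1–3, for all $N$ and all activation probabilities.

**Theorem 1 (Seedless Lower Bound)** *If $L\ge720s$, every $\delta$-correct seedless protocol satisfies*
$$\alpha b\ \ge\ \frac{L}{10^5s^2}\,(K-m+1)^{1-720s/L}.$$

Short votes have small Fisher information, so they give the space of instances a small volume. A space of small volume contains a point that is close, for every $k$, to an instance where arm $k$ is bad. At that point, no answer is safe for the gateway.

**Theorem 2 (Seeded Lower Bound)** *If $L\ge Cs\ln K$, every $\delta$-correct seeded protocol satisfies*
$$\alpha\ge\frac{L}{50s}\qquad\text{and}\qquad \alpha b\ \ge\ \frac{cL}{s^2}\min\Big\{K-m+1,\ \frac{L}{\ln L}\Big\}.$$

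**Theorem 3 (Upper Bounds)** *Suppose that the load is at most $K$, that each voter knows her $\rho_i$, and that $s\ge C\ln K$ and $L\ge Cs$. The following numbers of voters, if available, suffice for a $\delta$-correct protocol.*

*(a) Without a seed, and with votes naming at most $m$ arms:*
$$O\big(\min\{LK/m,\ L^2(K/m)^{1-cs/L}\}\big).$$

*(b) With a seed, with votes naming $m$ arms, and if $s\ge C\ln^3K$:*
$$O\big(L+L\min(K,L)/m\big).$$

*(c) Without a seed, and with $K$-bit votes: $O(L/s)$.*

Part (c) recovers the rate $\beta^{\Omega(\alpha)}$ by letting each voter send her whole pool. It uses $O(KL/s)$ bits. Hence, for $L\ge Cs\ln K$, Theorem 1 is tight within a factor $O(s)$. This is a single logarithm when $s=\Theta(\ln K)$.

**Corollary 1** *Under the hypotheses of Theorem 3, let votes be sets of at most $m\le K/2$ arms.*

*(i) If $L\ge Cs\ln K$, the optimal number of seedless voters is $KL/m$, up to factors polynomial in $s$.*

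*(ii) If also $s\ge C\ln^3K$, the optimal number of seeded voters is $L+L\min(K,L)/m$, up to such factors.*

*(iii) Let $m=1$, $s=\Theta(\ln K)$ and $\delta=K^{-a}$, with $a$ a sufficiently large constant. As $K\to\infty$, the optimal number of seedless voters is $K^{1-\Theta(1/a)}$.*

## 5. An Example for the Original Quorum

The gateway of Dakdouk et al. (2020) broadcasts its eliminations, which Assumption 3 excludes. The following example shows that these broadcasts do not save the quorum, even when the votes are independent.

Take $m=1$, $\epsilon=1/5$, $\theta_1=1/4$ and $\theta_2=\dots=\theta_K=1/2$. Fix $\beta\in(0,1)$, and set $S=\lfloor\sqrt K\rfloor$ and $\delta=\beta^S$. An arm is then removed after $S$ votes against it. The votes come from independent collision-free runs of Direct. Each voter draws $\tau=O(\ln K)$ samples per arm, keeps the empirically best surviving arm with ties broken uniformly, and votes against the others.

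While arm 1 survives, a voter keeps it with probability at least $4^{-\tau}/K$. Nothing is removed before the $S$-th vote. Until then, by symmetry and monotonicity, each of the arms $2,\dots,K$ is kept with probability at least $1/K$. So voters $2,\dots,S$ keep distinct good arms with probability at least $\prod_{j<S}(1-j/K)\ge1/2$.

Suppose this happens, and that voters $1$ and $S+1$ keep arm 1. Then arm 1 has $S-1$ votes against it, and every other arm has at least $S$. The only bad arm is the only survivor. The failure probability is thus at least $4^{-2\tau}/(2K^2)=K^{-O(1)}$, whereas the target was $\delta=e^{-\Theta(\sqrt K)}$.

## 6. Conclusions and Perspectives

In the regime of Corollary 1(i)–(ii), one-way amplification under uniform exploration needs about $K/m$ times more votes than the rate $\beta^\alpha$ suggests. A shared seed lowers this factor to about $1+\min(K,L)/m$, and sending whole pools removes it.

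The constants are not optimized, so the bounds are informative only for large $K$. The exact dependence on $s$ remains open. So does the cost with a bounded number of feedback rounds, which our lower bounds do not cover.

## Appendix A. Proofs

### A.1. Decoupling the Collisions

Since a seed changes the answer, we must show that collisions cannot act as one.

In a slot, let $a_n\in\{0,\dots,K\}$ be the arm of player $n$, with $0$ meaning inactive, and let $c_n$ indicate that she collides. Her *schedule* $\omega_n$ is the sequence of pairs $(a_n,c_n)$ over all slots. Distinct uncollided plays read distinct rewards. Hence, given $\omega=(\omega_n)_n$, the players' outcomes are independent, and the law of player $n$'s outcomes depends only on $\omega_n$. The law of $\omega$ does not depend on $\theta$.

**Lemma 1** *If $Z_n\ge0$ is a function of the schedule, outcomes and private coins of player $n$, then*
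$$\mathbb E\prod_nZ_n\le\prod_n(\mathbb EZ_n^7)^{1/7}.$$

**Proof** For variables $Y_j$ on a finite probability space with law $P$, consider the inequality
$$\mathbb E\prod_jf_j(Y_j)\le\prod_j\big(\mathbb Ef_j(Y_j)^r\big)^{1/r}\quad\text{for all }f_j\ge0.\tag{1}$$
We use two standard facts. First, (1) holds if $\sum_jD(Q_{Y_j}\|P_{Y_j})\le rD(Q\|P)$ for every law $Q$, where $D$ is relative entropy. To see this, take $Q\propto P\prod_jf_j$ and apply
$$\mathbb E_Q\ln f\le D(Q\|P)+\ln\mathbb E_Pf\tag{2}$$
to each marginal, with $f=f_j^r$. Second, (1) tensorizes. If it holds for two independent families $(Y_j)$ and $(Y'_j)$, then applying it to each in turn gives it for the pairs $(Y_j,Y'_j)$.

Consider one slot, and let $B_k$ be the set of players on arm $k$.

*Step 1: the family $(B_k)_k$ satisfies (1) with $r=3$.* By tensorization, it suffices to treat one player. Let $P$ be the law of her arm, so that $P_k=p\le1/2$ for $k\ge1$. Put $\varphi(u,v)=u\ln(u/v)-u+v$, which lies in $[0,(u-v)^2/v]$. The relative entropies of the $K$ indicators sum to
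$$\sum_{k\ge1}\big[\varphi(Q_k,p)+\varphi(1-Q_k,1-p)\big]\le D(Q\|P)+2\sum_{k\ge1}(Q_k-p)^2\le3D(Q\|P).$$
The last step uses $|Q_k-p|\le\frac12\|Q-P\|_1$ and Pinsker's inequality.

*Step 2: one arm.* Write $B=B_k$. Suppose that $g_n\ge0$ and $\mathbb E[g_n(c_n)\mid n\in B]=1$ for each $n$. We claim that $G=\prod_{n\in B}g_n(c_n)$ satisfies $\mathbb E\sqrt G\le1$.

Let $\ell=\max B$ and $\bar g_n=\mathbb E[g_n(c_n)\mid\ell=n]$. Then $G=G'G''$ almost surely, where
$$G'=\bar g_\ell\prod_{n\in B\setminus\{\ell\}}g_n(1),\qquad G''=g_\ell(c_\ell)/\bar g_\ell.$$
Here $0/0=1$, and both factors are $1$ if $B$ is empty. Conditioning on $\ell$ gives $\mathbb EG''=1$.

Let $\pi_n$ be the probability that $B$ has no element above $n$. Backward induction on $n$, conditioning on the next element of $B$, gives
$$\mathbb E[G'\mid\min B=n]=\pi_n\bar g_n+(1-\pi_n)g_n(1)=\mathbb E[g_n(c_n)\mid n\in B]=1.$$
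So $\mathbb EG'=1$, and Cauchy–Schwarz proves the claim.

*Step 3: all players.* Let $P$ be the law of $(a_n)_n$ and let $Q\ll P$. Let $g_{nk}$ be the likelihood ratio of $Q$ to $P$ for $c_n$ given $a_n=k$, with $g_{nk}=1$ if $Q(a_n=k)=0$. Put $G_k=\prod_{n\in B_k}g_{nk}(c_n)$, a function of $B_k$. By the chain rule,
$$\sum_nD(Q_{a_n,c_n}\|P_{a_n,c_n})=\sum_nD(Q_{a_n}\|P_{a_n})+\mathbb E_Q\ln\prod_kG_k.$$
The first term is at most $D(Q\|P)$, since $P$ is a product. Steps 1 and 2 give $\mathbb E_P\prod_kG_k^{1/6}\le1$, so by (2) the second term is at most $6D(Q\|P)$.

Thus the pairs $(a_n,c_n)$ satisfy (1) with $r=7$. Tensorization extends this to finitely many slots. Martingale and monotone convergence extend it to whole schedules. Finally, take $f_n=\mathbb E[Z_n\mid\omega_n]$ and use conditional independence and Jensen's inequality. ■

### A.2. A Volume Lemma

For $d\ge2$, let
$$\Omega=\{x\in[0,1]^d:\max_kx_k=1\},\qquad F_k=\{x\in\Omega:x_k=0\}.$$

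**Lemma 2** *Let $\Psi$ be a $C^1$ map from $[0,1]^d$ to a Hilbert space, with $\sum_k\|\partial_k\Psi\|^2\le E$ everywhere. Then there are $x^*\in\Omega$ and $x^k\in F_k$, for $k=1,\dots,d$, such that*
$$\|\Psi(x^*)-\Psi(x^k)\|^2\le\frac{E}{d-1}\quad\text{for all }k.$$

**Proof** Let $f_k(x)=\operatorname{dist}(\Psi(x),\Psi(F_k))$ and $\Delta=\min_{x\in\Omega}\max_kf_k(x)$. By compactness it suffices to show $\Delta^2\le E/(d-1)$, and we may assume $\Delta>0$. Set $u_k=\min(f_k/\Delta,1)$. Then $u$ is a Lipschitz map from $\Omega$ to $\Omega$, and $x_k=0$ implies $u_k(x)=0$.

The map $u$ is onto. Indeed, radial projection turns it into a continuous self-map $v$ of the simplex that sends each face into itself. For $y$ in the simplex, the face spanned by an index set $I$ is covered by the closed sets $\{v_k\ge y_k\}$, $k\in I$. By the Knaster–Kuratowski–Mazurkiewicz lemma, all $d$ of these sets have a common point. At that point $v=y$.

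The set $\Omega$ is a union of $d$ unit cubes of dimension $d-1$. Take an interior point of one of them where $u$ is differentiable; almost every point is of this kind. Some coordinate $u_j$ equals its maximum value $1$ there, so its gradient vanishes. The Jacobian $J$ of $u$ is therefore the absolute determinant of the other $d-1$ gradients.

Let $\Gamma$ be the Gram matrix of the $d-1$ tangential partial derivatives of $\Psi$. Since $|u_k(x)-u_k(x')|\le\|\Psi(x)-\Psi(x')\|/\Delta$, every tangent vector $e$ satisfies $\langle\nabla u_k,e\rangle^2\le e^\top\Gamma e/\Delta^2$. Hence $\nabla u_k=\Gamma^{1/2}w_k/\Delta$ for some $w_k$ with $\|w_k\|\le1$. The Hadamard and AM–GM inequalities give
$$J\le\frac{\sqrt{\det\Gamma}}{\Delta^{d-1}}\le\Big(\frac{E}{(d-1)\Delta^2}\Big)^{(d-1)/2}.$$
As $u$ is onto, the area formula gives $\int_\Omega J\ge\operatorname{vol}_{d-1}(\Omega)$. So the last bound is at least $1$. ■

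### A.3. Proof of Theorem 1

Fix $2\le d\le K-m+1$. For $x\in[0,1]^d$, let $P_x$ be the law of the experiment on the following instance:

- arm $k\le d$ has mean $\frac12-\epsilon+2\epsilon x_k$;
- $m-1$ further arms have mean $\frac12+\epsilon$;
- the remaining *filler* arms have mean $\frac12-\epsilon$.

Let $A_k$ be the event that the output contains arm $k$ or a filler arm. One of $A_1,\dots,A_d$ always occurs. For $x\in F_k$ we have $\theta_{(m)}=\frac12+\epsilon$, so $A_k$ is a failure. Theorem 1 therefore follows from the next lemma with $d=K-m+1$.

**Lemma 3** *Let $L\ge720s$. If a seedless protocol has $P_x(A_k)\le e^{-L}$ for all $k\le d$ and $x\in F_k$, then $\alpha b\ge L\,d^{1-720s/L}/(10^5s^2)$.*

**Proof** Let $V_i$ be the vote of voter $i$, and put $\phi_x(i,v,\omega)=P_x(V_i=v\mid\omega_i)$. Given $\omega_i$, she sees at most $\tau$ independent rewards of each arm, with means in $[1/4,3/4]$. The product formula and data processing for the $\chi^2$-divergence give
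$$1+\chi^2\big(\phi_x(i,\cdot,\omega)\,\|\,\phi_{x'}(i,\cdot,\omega)\big)\le\prod_{k\le d}\Big(1+\tfrac{64}{3}\epsilon^2(x_k-x_k')^2\Big)^{\tau}\le e^{22s\|x-x'\|^2}.\tag{3}$$

*Step 1: Fisher information.* Regard $\Phi(x)=\sqrt{\phi_x}$ as an element of $L^2$, with counting measure on $(i,v)$ and the law of $\omega$. Each $\phi_x(i,v,\omega)$ is a nonnegative combination of products of at most $K\tau$ factors $\theta_k$ or $1-\theta_k$. So it either vanishes for all $x$, or its logarithm has uniformly bounded first and second derivatives. Hence $\Phi$ is $C^1$.

Given $\omega_i$, let $\xi$ be the score with respect to $x$ of the rewards $X_{kj}$ seen by voter $i$:
$$\xi_k=2\epsilon\sum_j\frac{X_{kj}-\theta_k}{\theta_k(1-\theta_k)}.$$
Each of these at most $\tau$ terms, including the factor $2\epsilon$, has range at most $32\epsilon/3$. Hoeffding's lemma gives $\mathbb Ee^{\langle w,\xi\rangle}\le e^{15s\|w\|^2}$ for every $w$. Write $\phi=\phi_x(i,v,\omega)$ and $\mu=\mathbb E[\xi\mid V_i=v,\omega_i]$. By Jensen's inequality,
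$$\langle w,\mu\rangle\le15s\|w\|^2+\ln(1/\phi).$$
Taking $w=\mu/(30s)$ yields $\|\mu\|^2\le60s\ln(1/\phi)$. Since $\nabla\phi=\phi\mu$, we get $\|\nabla\sqrt\phi\|^2\le15s\,\phi\ln(1/\phi)$. Summing, with $H$ denoting entropy,
$$\sum_k\|\partial_k\Phi\|^2\le15s\sum_iH(V_i\mid\omega_i)\le15s\alpha b=:E_0.$$

*Step 2: the hard instance.* Apply Lemma 2 to $\Psi(x)=(\Phi(x),\sqrt{E_0/d}\;x)$ with $E=2E_0$. It gives points $x^*$ and $x^k\in F_k$ such that, for every $k$,
$$\|\Phi(x^*)-\Phi(x^k)\|^2\le h:=\frac{60s\alpha b}{d},\qquad\|x^*-x^k\|^2\le4.\tag{4}$$
Choose $k$ with $P_{x^*}(A_k)\ge1/d$, and write $P=P_{x^*}$ and $Q=P_{x^k}$.

The likelihood ratio of $P$ to $Q$ for the schedule and the votes is $\prod_iR_i$, where $R_i=\phi_{x^*}(i,V_i,\omega)/\phi_{x^k}(i,V_i,\omega)$. Put $h_i=\mathbb E_Q(\sqrt{R_i}-1)^2$. By (3) and (4),
$$\sum_ih_i\le h,\qquad\mathbb E_Q(R_i-1)^2\le e^{88s}.$$

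*Step 3: moments of the likelihood ratios.* For $0<\gamma\le1$ and $R>0$, we have
$$R^{1+\gamma}-1-(1+\gamma)(R-1)\le4(\sqrt R-1)^2\max(1,R)^\gamma.\tag{5}$$
Indeed, $R^\gamma\le1+\gamma(R-1)$ bounds the left side by $\gamma(R-1)^2$, which suffices for $R\le1$. Together with $R^{\gamma-1}\ge1+(\gamma-1)(R-1)$, it also bounds the left side by $(R-1)^2R^{\gamma-1}$, which suffices for $R\ge1$.

Take expectations of (5) under $Q$. Hölder's inequality and $(\sqrt R-1)^2\max(1,R)\le(R-1)^2$ give
$$\mathbb E_PR_i^\gamma-1\le4h_i^{1-\gamma}e^{88\gamma s}.$$
By concavity, and because $\alpha/h\le d\le e^s$,
$$\sum_i\ln\mathbb E_PR_i^\gamma\le4h(\alpha/h)^\gamma e^{88\gamma s}\le4he^{90\gamma s}.\tag{6}$$

*Step 4: change of measure.* Put $\lambda=\gamma/7$. By Hölder's inequality and Lemma 1,
$$P(A_k)^{1+\lambda}\le Q(A_k)^\lambda\,\mathbb E_P\prod_iR_i^\lambda\le e^{-\lambda L}\prod_i(\mathbb E_PR_i^\gamma)^{1/7}.$$
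Using $P(A_k)\ge1/d$ and (6), we obtain
$$\gamma L\le8\ln d+4he^{90\gamma s}.$$
Choose $\gamma=8\ln d/L+1/(90s)$, which is at most $1$. Then $L/(90s)\le4eh\,d^{720s/L}$. Substituting $h$ proves the lemma, since $21600e<10^5$. ■

### A.4. Proof of Theorem 2

Given the schedule and the seed, the votes are independent. So (3) and Cauchy–Schwarz give, for any event $A$ determined by the output,
$$P_x(A)^2\le P_{x'}(A)\,e^{22s\alpha\|x-x'\|^2}.\tag{7}$$
Take $d=2$, $x=(1,0)$, $x'=(0,1)$ and $A=A_1$. Then $1/4\le e^{-L+44s\alpha}$, which gives the first bound.

For the second bound we may assume $\alpha\le L^2$, so that $22s\alpha\le L^3$. Set
$$M=\lceil L^{3/2}\rceil,\qquad d=\min\Big\{K-m+1,\Big\lfloor\frac{L}{4\ln L}\Big\rfloor\Big\}.$$
For $C$ large, $d\ge2$ and $e(M+1)\le L^2$.

By averaging, some value of the seed makes the failure probabilities over the grid $\{0,1/M,\dots,1\}^d$ sum to at most $(M+1)^de^{-L}$. Fix this value, which gives a seedless protocol. For $x\in F_k$, a nearest grid point $x'$ also lies in $F_k$, and $\|x-x'\|^2\le d/M^2$. By (7),
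$$P_x(A_k)^2\le\big(e(M+1)\big)^de^{-L}\le e^{-L/2}.$$
Lemma 3 therefore applies with $L/4$ in place of $L$. For $C\ge2880$ we have $d^{-2880s/L}\ge1/e$, and so $\alpha b\ge cLd/s^2$. ■

### A.5. Proof of Theorem 3

Since $1-y\ge4^{-y}$ on $[0,1/2]$, the bound on the load gives $\rho_i\ge1/4$. In (a) and (c), take $\eta=\epsilon/8$ and $U_k=0$. In (b), take $\eta=\epsilon/(4+\ln K)$ and $U_k=\eta\min(E_k,\ln K)$, where the seed consists of independent standard exponential variables $E_k$. Unless stated otherwise, $\alpha_2=0$.

*Few voters are inaccurate.* Call a voter *accurate* if $\|\hat\theta-\theta\|_\infty\le\eta$. By Hoeffding's inequality, she is inaccurate with probability at most $\beta_0=2Ke^{-\tau\eta^2/8}$. Set
$$q=\lceil28L/\ln(1/\beta_0)\rceil.$$
For $C$ large, $q\le L$ and $\sqrt{\beta_0}\le1/(26K)$. In (a) and (c), $q=\Theta(L/s)$.

We will always use $\alpha\le26KL$ voters. Let $Z$ count the inaccurate ones. Markov's inequality and Lemma 1 give
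$$\mathbb P(Z\ge q)\le\beta_0^{q/14}\,\mathbb E\beta_0^{-Z/14}\le e^{-2L}(1+\sqrt{\beta_0})^{\alpha/7}\le e^{-13L/7}.$$
Each case below has at most three further failure events, each of probability at most $e^{-2L}$. The total is then at most $\delta$. Assume from now on that $Z<q$.

*Arms that reach the quorum are good.* Put $y_k=\theta_k+U_k$ and $T=\{k:y_k\ge y_{(m)}-4\eta\}$. All arms of $T$ are good. Fix $m$ arms with the largest $y_k$, and call them the leaders. The pool of an accurate voter contains the leaders and lies in $T$. With zero shifts, her wider set $\{k:z_k\ge z_{(m)}-6\eta\}$ contains $T$ and consists of good arms.

Accurate voters thus approve only good arms, so every arm with $q$ approvals is good. It remains to show that $m$ arms reach the quorum.

*Part (c).* Let $2q$ voters approve their whole pools. Every leader gets more than $q$ approvals.

*Small pools.* Suppose that $|T|\le w$ and $\alpha_1=q+\lceil24Lw/m\rceil$. Given the seed and the estimates, the accurate voters of the first group approve a fixed leader independently, each with probability at least $m/w$. By the Chernoff bound, that leader gets fewer than $12L$ approvals with probability at most $e^{-3L}$. As $m\le e^L$, all leaders reach the quorum except with probability $e^{-2L}$.

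*Part (a).* Taking $w=K$ gives the first bound, with at most $26KL$ voters.

For the second bound, put $\zeta=\kappa^{-1/(4q)}$. If $\zeta>1/2$, the first bound already implies the second. Otherwise take $w=16Lm\sqrt\kappa$, $\alpha_1$ as above, and $\alpha_2=2q\lceil2\kappa\zeta\rceil$. The total is
$$O\big(L^2\kappa^{1-1/(4q)}\big)=O\big(L^2(K/m)^{1-cs/L}\big).$$
We use these parameters only when they need fewer voters than the choice $w=K$.

The first group handles the case $|T|\le w$, so suppose $|T|>w$. Call a cell *covered* if at least $2q$ voters of the second group pick it. Split that group into $2q$ equal parts. Each part picks a given cell at least once with probability at least $1-e^{-2\zeta}\ge\zeta$. Hence a cell is covered with probability at least $\zeta^{2q}=\kappa^{-1/2}$.

The variables $\mathbf 1\{\text{cell }j\text{ covered}\}\,|T\cap\text{cell }j|/m$ lie in $[0,1]$, and their means sum to at least $16L$. They are nondecreasing functions of distinct occupancy numbers. They are therefore negatively associated and obey the Chernoff bound (Dubhashi and Ranjan, 1998). Except with probability $e^{-2L}$, their sum is at least $8L\ge1$. Then at least $m$ arms of $T$ lie in covered cells, and each gets more than $q$ approvals.

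*Part (b).* Let $M=2m+16L$ and $w=\min\{K,\,2e^5(M+1)\}$. We show that $|T|\le w$ except with probability $2e^{-2L}$. This is trivial if $M>K$, so assume $M\le K$.

Put $\nu(y)=\sum_k\mathbb P(y_k\ge y)$. For every real $u$,
$$\mathbb P(U_k\ge u)\le\min(1,e^{-u/\eta})\le\mathbb P(U_k\ge u)+1/K.$$
Hence $\nu(y-5\eta)\le e^5(\nu(y)+1)$. Let $y^*$ be the largest multiple of $\eta$ with $\nu(y^*)\ge M$. Then $\nu(y^*-4\eta)\le e^5(M+1)$.

By the Chernoff bounds, each of the following fails with probability at most $e^{-2L}$:

- at least $M/2\ge m$ arms have $y_k\ge y^*$;
- at most $2e^5(M+1)$ arms have $y_k\ge y^*-4\eta$.

Together they imply $|T|\le w$. The argument for small pools then applies with $\alpha_1=O(Lw/m)=O(L+L\min(K,L)/m)$. ■

### A.6. Proof of Corollary 1

There are at most $(K+1)^m$ sets of at most $m$ arms, so we may take $b=O(m\ln K)=O(ms)$.

For (i), the condition on $L$ gives $K^{-720s/L}\ge1/e$. Compare Theorem 1 with the first bound of Theorem 3(a).

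For (ii), note that $\min(K/2,L/\ln L)\ge c\min(K,L)/\ln K$. Compare the two bounds of Theorem 2 with Theorem 3(b).

For (iii), we have $s/L=\Theta(1/a)$, while $s$, $L$ and $b$ are all $K^{o(1)}$. Compare Theorem 1 with the second bound of Theorem 3(a). ■
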